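# Beating Least Squares in Sparse & High-Dimensional-Output Regression via Learned Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for compressed regression of sparse outputs say that a random compression matrix is almost as accurate as uncompressed least squares. We ask how accurate the *best* matrix is, and whether that accuracy can be learned. For $s$-sparse outputs, the smallest compressed loss equals the largest trace of a matrix of factor width at most $2s$ dominated by the residual second moment. It is also an exact minimax risk, and it can tend to zero while least squares does essentially no better than predicting zero. We give an algorithm that attains this loss up to a factor $1+O(\epsilon)$ and an additive $O_\epsilon((K+d)/n)$, for $K$ outputs, $d$ inputs and $n$ samples. It needs only sparse, bounded outputs, and the order $K/n$ is optimal. A polynomial-time variant competes with every matrix that has bounded columns and satisfies a restricted eigenvalue condition, without ever verifying that condition.

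## 1 Introduction

Output compression is a standard way to predict a long sparse vector $y\in\mathbb R^K$ from an input $x\in\mathbb R^d$. In the SHORE model of Li, Chen and Wang [1], each output has at most $s$ nonzero entries and $d\ll K$. Given sample matrices $X\in\mathbb R^{d\times n}$, $Y\in\mathbb R^{K\times n}$ and a matrix $\Phi\in\mathbb R^{m\times K}$, one computes
$$
\widehat W\in\arg\min_W\|\Phi Y-WX\|_F^2,\qquad \widehat y\in\arg\min_{v\in\mathcal V_s\cap\mathcal F}\|\Phi v-\widehat Wx\|, \tag{1}
$$
where $\mathcal V_s$ is the set of $s$-sparse vectors and $\mathcal F$ is a feasible set. For Gaussian $\Phi$, they bound the compressed training loss by $1+\delta$ times the least-squares loss. They also bound the risk $\mathbb E\|\widehat y-y\|^2$ by $4/(1-\delta)$ times the compressed population loss.

Least squares can be a very weak benchmark when $d\ll K$. Let $Z_*$ be the population least-squares regressor and put
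$$\Sigma:=\mathbb E(y-Z_*x)(y-Z_*x)^\top .$$
Suppose the outputs are balanced, so that $\mathbb Eyy^\top=I/K$. The second moment of $Z_*x$ has rank at most $d$ and is dominated by $I/K$. Hence
$$
\mathbb E\|Z_*x\|^2\le d/K,\qquad \operatorname{tr}\Sigma\ge1-d/K, \tag{2}
$$
however informative $x$ is. Predicting zero already has risk $1$.

The risk bound of [1], however, holds for every matrix with the restricted isometry property (RIP). The compressed loss $\min_W\mathbb E\|\Phi y-Wx\|^2=\operatorname{tr}(\Phi\Sigma\Phi^\top)$ varies among such matrices, because a matrix can preserve sparse vectors and still annihilate dense residuals. This leads to our question:

> *How far below the least-squares risk can the best compression matrix go, and can that accuracy be learned from data?*

### 1.1 Contributions and Paper Organization

**1.** We characterize the best compressed loss by a conic program and identify it as an exact minimax risk (Theorem 1). This gives a necessary and sufficient condition for compression to lower the loss.

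**2.** We give an algorithm that competes, on arbitrary samples, with the best compression matrix in hindsight up to a factor $1+O(\epsilon)$ (Theorem 2). One variant runs in polynomial time and covers RIP matrices (Corollary 1).

**3.** For i.i.d. samples the additive error is $O_\epsilon((K+d)/n)$, with no logarithm of $K$ or $n$ and no assumption on the inputs (Theorem 3). The order $K/n$ is necessary (Theorem 4).

Section 2 reviews earlier work and Section 3 states the results. Section 4 gives an instance where our risk tends to $0$ while the risks of Gaussian compression and of no compression stay at least $1-o(1)$. Section 5 concludes, and proofs are in the appendix.

**Notation.** We assume $2s\le K$ and write $N=K+d$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^K$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a $K\times K$ matrix $S$, we write $\bar S=S\oplus0\in\mathbb R^{N\times N}$. A matrix is $(\ell,\delta)$-RIP if $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ on $\mathcal V_\ell$. The letter $C$ denotes sufficiently large universal constants.

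For a closed cone $\mathcal C\subseteq\mathbb R^K$, let $\mathcal W(\mathcal C)$ be the set of finite sums of matrices $vv^\top$ with $v\in\mathcal C$. This convex cone is closed, since it is generated by a compact set of trace-one matrices. Members of $\mathcal W(\mathcal V_k)$ are said to have *factor width* at most $k$ [11].

## 2 Literature Review

**Computational part.** Data-dependent output codes have been built from principal components [3, 4], canonical correlations [5] and unrolled decoders [7]. The closest work is maximum margin output coding by Zhang and Schneider [6], who seek codes that are both predictable and discriminative. They optimize over $\Phi^\top\Phi$, treat the exponentially many constraints by relaxation and cutting planes, and evaluate the result empirically. *To our knowledge, no earlier algorithm has been shown to compete with the best RIP matrix for the data.*

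**Statistical part.** Hsu, Kakade, Langford and Zhang [2] introduced compressed sensing for outputs. As in [1], their analysis of linear prediction shows that a random matrix nearly preserves the uncompressed error. Excess risk bounds are also known for low-coherence label embeddings [8] and for learned output subspaces in kernel regression [9]. Juditsky and Nemirovski [10] optimize sparse recovery procedures for a known sensing matrix. *Our benchmark is never larger than the least-squares loss, can be smaller by an unbounded factor, and requires no observation model.*

**Specific tools.** Theorem 1 combines the duality for Euclidean embeddings of Linial, London and Rabinovich [12] with Kirszbraun's theorem [13], which was used to build stable decoders in [14]. Our efficient decoder is a square-root Lasso [15]. Log-determinant potentials are familiar from online regression, metric learning and online semidefinite optimization [16–18]. Enforcing only those constraints that a decoder exposes as violated follows the round-or-cut method [19] and the violation-fixing perceptron [20]. We also use a leverage argument as in [21] and the sampling argument of [22]. *The new step is to subtract the decoder's errors from the data scatter matrix and prove that the difference stays positive definite.*

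## 3 Main Results

### 3.1 Value of the Best Compression

The compressed loss is meaningful only after the scale of $\Phi$ is fixed.

**Definition 1.** For a closed cone $\mathcal C$ and $\kappa\in[1,\infty]$, let $\mathcal A(\mathcal C,\kappa)$ be the set of matrices $\Phi$, with $K$ columns and any number of rows, such that
$$\|\Phi v\|\ge\|v\|\ \text{ for all }v\in\mathcal C,\qquad \|\Phi e_j\|^2\le\kappa\ \text{ for all }j\le K.$$
For $\Sigma\succeq0$, the *best compressed loss* is
$$\rho(\Sigma):=\inf\{\operatorname{tr}(\Phi\Sigma\Phi^\top):\Phi\in\mathcal A(\mathcal V_{2s},\infty)\}.$$

Every class $\mathcal A(\mathcal C,\kappa)$ contains the identity.

**Theorem 1.** *Let $\mathcal P(\Sigma)$ be the set of laws of $(y,z)\in\mathcal V_s\times\mathbb R^K$ with $\mathbb E(y-z)(y-z)^\top\preceq\Sigma$. Then*
$$
\rho(\Sigma)=\max\{\operatorname{tr}S: S\in\mathcal W(\mathcal V_{2s}),\ S\preceq\Sigma\}=\inf_{f}\sup_{\mathcal P(\Sigma)}\mathbb E\|f(z)-y\|^2,
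$$
*where $f$ ranges over all measurable maps $\mathbb R^K\to\mathbb R^K$.*

Think of $z$ as the least-squares prediction $Z_*x$. If only $\Sigma$ and the sparsity are known, then compressing linearly and decoding is optimal among all ways of post-processing $z$.

**Remark 1.** Theorem 1 has two immediate consequences.

- Compression lowers the loss, meaning $\rho(\Sigma)<\operatorname{tr}\Sigma$, exactly when $\Sigma$ has factor width greater than $2s$. This requires a misspecified linear model. Indeed, if $\mathbb E[y\mid x]=Z_*x$, then $\Sigma=\frac12\mathbb E(y-y')(y-y')^\top$ for a conditionally independent copy $y'$.
- We have $\rho(\Sigma)=0$ exactly when the range of $\Sigma$ contains no nonzero $2s$-sparse vector. Detecting such a vector in a subspace is NP-hard [23], so it is NP-hard to approximate $\rho$ within any factor.

### 3.2 Two-Stage Framework

**Assumption 1.** All outputs lie in $\mathcal Y:=\mathcal V_s\cap\mathbb B$.

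Fix $\epsilon\in(0,1/40]$ and a horizon $n$, and let
$$\mathcal C_\epsilon:=\{v:\|v\|_1^2\le(2s/\epsilon)\|v\|^2\}\supseteq\mathcal V_{2s}.$$
The framework has two variants.

| Variant | Benchmark class $\mathcal A$ | Rows $m$ of the learned matrix |
|---|---|---|
| Exact | $\mathcal A(\mathcal V_{2s},\kappa)$, $\kappa=\infty$ | $\lceil C\epsilon^{-2}(s\log(eK/s)+\log n)\rceil$ |
| Convex | $\mathcal A(\mathcal C_\epsilon,\kappa)$, $\kappa<\infty$ | $\lceil C\epsilon^{-2}(\kappa s\epsilon^{-1}\log K+\log n)\rceil$ |

**Prediction stage.** Given $\Phi$ and $u=Wx$, a decoder returns $\widehat y=\psi(\Phi,u)\in\mathbb B$. During training it also supplies a *witness* $S$, which records directions that $\Phi$ may be shrinking.

The exact decoder is
$$\psi(\Phi,u)=\arg\min_{v\in\mathbb B}\max_{y'\in\mathcal Y}\big\{\|v-y'\|^2-\|\Phi y'-u\|^2\big\}.$$
Its witness is the covariance of a law $\pi$ on $\mathcal Y$ that maximizes $\operatorname{tr}\operatorname{Cov}(\pi)-\mathbb E_\pi\|\Phi y'-u\|^2$. Ties are broken measurably.

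The convex decoder returns a point that solves
$$\min_{v\in\mathbb B}\ \|\Phi v-u\|+\sqrt{\epsilon/s}\,\|v\|_1$$
to additive accuracy $\zeta=\epsilon^{3/2}/\sqrt n$. With $\Delta=\widehat y-y$, its witness is $\Delta\Delta^\top$ if $\Delta\in\mathcal C_\epsilon$, and $0$ otherwise.

In both variants $\operatorname{tr}S\le4$ and $S\in\mathcal W(\mathcal C)$, where $\mathcal C$ is the cone of the benchmark class.

**Training stage.** Write $a_t=(y^t,x^t)\in\mathbb R^N$, and read $1/\kappa$ as $0$ when $\kappa=\infty$.

> **Algorithm 1.** Start from an $N\times N$ matrix $H=H_0\succ0$. For each sample $t$:
>
> 1. **Repair.** While $(H^{-1})_{jj}>2\kappa$ for some $j\le K$, add $e_je_j^\top/(2\kappa)$ to $H$.
> 2. **Compress.** Let $Q$ be the leading $K\times K$ block of $H^{-1}$, and let $Z=H_{yx}H_{xx}^{-1}$. Draw a fresh $R\in\mathbb R^{m\times K}$ with i.i.d. $\mathcal N(0,1/m)$ entries. Set $\Phi_t=RQ^{1/2}/(1-\epsilon)$ and $W_t=\Phi_tZ$.
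> 3. **Predict.** Output $\widehat y^t=\psi(\Phi_t,W_tx^t)$. Observe $y^t$ and form the witness $S$.
> 4. **Update.** Set $S_t=S$ if $\langle Q,S\rangle\le\operatorname{tr}S$, and $S_t=0$ otherwise. Add $\epsilon(a_ta_t^\top-\bar S_t)$ to $H$.

Repairs and witnesses change only the block $H_{yy}$. For the initializations below, $W_t$ is therefore a weighted ridge version of the regressor in (1). Subtracting $S_t$ enlarges $Q$ in the directions that the decoder confuses. We do not claim that $\Phi_t$ itself belongs to $\mathcal A$.

### 3.3 Worst-Case Analysis for Arbitrary Samples

**Theorem 2.** *Fix any $n$ samples satisfying Assumption 1 and any $\lambda\in(0,1]$. Run either variant with $H_0=\lambda I_N+\bar I_K/(2\kappa)$. Then, for every $\Phi\in\mathcal A$ and every $W$,*
$$
\mathbb E\sum_{t=1}^n\|\widehat y^t-y^t\|^2\le(1+40\epsilon)\|\Phi Y-WX\|_F^2+\frac C\epsilon\left[N\log\Big(10+\frac{n+\|X\|_F^2}{\lambda N}\Big)+\lambda\big(\|\Phi\|_F^2+\|W\|_F^2\big)\right].
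$$

The proof is in Appendix A.2. It shows that the total error is essentially at most $\sum_t\operatorname{tr}S_t$, and that $H$ stays positive definite. Positivity says that $\sum_t\bar S_t$ is dominated by $\sum_ta_ta_t^\top$, up to the initialization and repairs. This single matrix inequality compares the algorithm with all of $\mathcal A$ at once.

**Corollary 1.** *Let $\Phi$ be $(\ell,\delta)$-RIP with $\ell\ge2$, and suppose $\gamma:=\delta+\frac{4s\delta}{\epsilon(\ell-1)}\le\frac12$. Then $\Phi/\sqrt{1-\gamma}\in\mathcal A(\mathcal C_\epsilon,3)$. Consequently, the convex variant with $\kappa=3$ competes with $\Phi$ with factor $(1+40\epsilon)/(1-\gamma)$.*

At the order $\ell=3s$ used in [1], the choice $\epsilon=\sqrt\delta$ gives the factor $1+O(\sqrt\delta)$ for $\delta\le1/1600$. At order $\ell\ge1+4s/\epsilon^2$, the factor is $(1+O(\epsilon))/(1-\delta)$ for all $\delta\le0.4$.

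**Remark 2 (Computation).** A round of the convex variant costs $O(N^3+mN^2)$ real arithmetic operations and one second-order cone program. Each repair costs $O(N^2)$, and inequality (6) below bounds their number polynomially. Training is thus polynomial, although slower than in [1]. Each predictor $(\Phi_t,W_t)$ consists of $mN$ numbers.

**Remark 3 (Sparse predictions).** The vector $\widehat y$ may be dense. If the outputs lie in a closed set $\mathcal V_s\cap\mathcal F$, projecting $\widehat y$ onto that set at most doubles its error. All upper bounds then hold for feasible sparse predictions with an extra factor $4$, the factor that also appears in [1, Theorem 4].

### 3.4 Generalization Error Bounds for IID Samples

Given $2n$ i.i.d. samples and $\lambda\in(0,1]$, initialize with the first half:
$$H_0=\lambda I_N+\frac{\bar I_K}{2\kappa}+\epsilon^2\sum_{i\le n}a_ia_i^\top .$$
Run Algorithm 1 on the second half, omitting the update whenever $h_t:=\epsilon^2a_t^\top H_0^{-1}a_t>1$. Return $\widehat f(x)=\psi(\Phi_\tau,W_\tau x)$ for a uniformly random round $\tau$.

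**Theorem 3.** *For either variant, every distribution on $\mathbb R^d\times\mathcal Y$, every $\Phi\in\mathcal A$ and every $W$,*
$$
\mathbb E\|\widehat f(x)-y\|^2\le(1+40\epsilon)\,\mathbb E\|\Phi y-Wx\|^2+C\,\frac{N\log(1/\epsilon)+\lambda(\|\Phi\|_F^2+\|W\|_F^2)}{\epsilon n}.
$$
*The left expectation is over the training data, the algorithm and a fresh sample.*

The parameter $\lambda$ appears only in the last term and can be arbitrarily small. When $x$ has finite second moments and $\lambda\to0$, the best bound for the exact variant tends to
$$(1+40\epsilon)\rho(\Sigma)+\frac{CN\log(1/\epsilon)}{\epsilon n}.$$
The minimax value of Theorem 1 is therefore approached without knowing $\Sigma$.

As a special case, let $x=\Phi y+\nu$ for an unknown $\Phi\in\mathcal A(\mathcal C_\epsilon,\kappa)$ and any joint law of $(y,\nu)$. The convex variant has risk at most $(1+40\epsilon)\mathbb E\|\nu\|^2+O_{\epsilon,\kappa}(N/n)$, even though $\Phi$ has $dK$ entries and need not be identifiable.

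**Theorem 4.** *Let $d\ge Cs\epsilon^{-1}\log K$. For every learner that uses $n$ samples, there are a distribution on $\mathbb R^d\times\mathcal Y$ and a matrix $\Phi\in\mathcal A(\mathcal C_\epsilon,2)$ such that $\Phi y=x$ almost surely and the learner's expected risk is at least $\min\{1/2,\,K/(4n)\}$.*

For fixed $\epsilon$, $\kappa\ge2$ and $Cs\epsilon^{-1}\log K\le d\le K\le n$, the additive term in Theorem 3 is thus optimal up to a constant in both variants.

## 4 A Synthetic Instance

We compare the methods analytically on one instance. Let $\epsilon=1/40$ and $Cs\log K\le d\le K$. Take $\Phi_0\in\mathcal A(\mathcal C_\epsilon,2)$ with $d$ rows, which exists by Lemma 3. Let $y$ have a uniformly random support of size $s$, with independent uniform entries $\pm1/\sqrt s$. Set
$$x=\Phi_0y+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_d)\text{ independent of }y,\qquad\sigma^2=(Kd)^{-1/2}.$$

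**Proposition 1.** *On this instance, the convex variant with $\kappa=2$ and $\lambda=1$ has risk $O(\sqrt{d/K}+K/n)$. Predictor (1), with $\mathcal F=\mathbb R^K$ and the population regressor, has risk at least $1-C(d/K)^{1/4}$ for each of the following:*

- *no compression, $\Phi=I$;*
- *Gaussian $\Phi$ with at least $Cs\log K$ rows, averaging the risk over $\Phi$;*
- *residual whitening, $\Phi=\Sigma^{-1/2}$.*

## 5 Conclusion and Future Directions

A well-chosen compression matrix can remove almost all of the least-squares error. Theorem 1 determines the best compressed loss, and Algorithm 1 learns to match it at the optimal rate in $K/n$.

Two questions remain open here. Our polynomial-time guarantee concerns $\mathcal A(\mathcal C_\epsilon,\kappa)$, and we have no efficient algorithm for the larger class $\mathcal A(\mathcal V_{2s},\infty)$. We also have not shown that the dependence on $\epsilon$ is optimal, either in the risk or in the number of rows.

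## A Appendix

### A.1 Proof of Theorem 1

**Step 1: duality.** Write $\mathcal W=\mathcal W(\mathcal V_{2s})$ and let $\mathcal W^*$ be its dual cone. Substituting $Q=\Phi^\top\Phi$ gives
$$\rho(\Sigma)=\inf\{\langle\Sigma,Q\rangle:Q\succeq0,\ Q-I\in\mathcal W^*\}.$$
This program is bounded below by $0$. It is strictly feasible at $Q=2I$, because $\mathcal W^*$ contains all positive semidefinite matrices. By conic duality, its value equals the attained maximum of $\operatorname{tr}S$ over $S\in\mathcal W^{**}=\mathcal W$ with $S\preceq\Sigma$.

**Step 2: upper bound on the minimax risk.** Let $\Phi\in\mathcal A(\mathcal V_{2s},\infty)$. The map $\Phi y\mapsto y$ is well defined and $1$-Lipschitz on $\Phi\mathcal V_s$. Kirszbraun's theorem states that a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension $g$ to the whole space. Put $f(z)=g(\Phi z)$. Then $\|f(z)-y\|\le\|\Phi(z-y)\|$, so the risk of $f$ on $\mathcal P(\Sigma)$ is at most $\operatorname{tr}(\Phi\Sigma\Phi^\top)$.

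**Step 3: lower bound.** Write a dual maximizer as $S=\frac1k\sum_{i\le k}v_iv_i^\top$ with $v_i\in\mathcal V_{2s}$. Split $v_i=(y_i^+-y_i^-)/2$ with $y_i^\pm\in\mathcal V_s$. Draw $i$ and a sign independently and uniformly, and set $y=y_i^\pm$ and $z=(y_i^++y_i^-)/2$.

Then $y-z=\pm v_i$ has second moment $S\preceq\Sigma$. The sign is independent of $i$, so every $f$ satisfies
$$\mathbb E\|f(z)-y\|^2=\mathbb E\|f(z)-z\|^2+\operatorname{tr}S\ge\rho(\Sigma).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

So that we can reuse Steps 1–3, we allow any $H_0\succ0$ with $H_0\succeq\bar I_K/(2\kappa)$, and we allow some updates to be omitted. Put $\alpha=1-11\epsilon$, $\beta=1-4\epsilon\ge0.9$ and $\Delta_t=\widehat y^t-y^t$.

**Step 1: almost every error is accounted for by the residual and the witness.** In round $t$, let $A=Q^{1/2}$ and $\xi=A(y^t-Zx^t)$. Let
$$D=\operatorname{tr}S_t-\langle Q,S_t\rangle=(\operatorname{tr}S-\langle Q,S\rangle)_+ .$$
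Call the round *certified* if
$$\alpha\|\Delta_t\|^2\le\|\xi\|^2+D. \tag{3}$$

Condition on the past and on $(x^t,y^t)$. After the repairs, $\|Ae_j\|^2=Q_{jj}\le2\kappa$. Hence the conclusions of Lemma 3 hold with probability at least $1-1/n$, and we work on that event. In particular, $r:=\|\Phi_ty^t-W_tx^t\|$ satisfies $\beta r^2\le\|\xi\|^2$.

For the exact variant, Lemma 3 gives $\operatorname{tr}(\Phi_tS\Phi_t^\top)\ge\langle Q,S\rangle$. Lemma 1 then gives $\|\Delta_t\|^2\le r^2+D$, which implies (3).

For the convex variant, (3) is immediate if $\|\Delta_t\|\le r$. Suppose $\|\Delta_t\|>\max\{r,n^{-1/2}\}$. Lemma 2 gives $\Delta_t\in\mathcal C_\epsilon$, so $D=(\|\Delta_t\|^2-\|A\Delta_t\|^2)_+$. By Lemmas 2 and 3,
$$(1-\epsilon)\big[(1-2\epsilon)\|\Delta_t\|^2-D\big]\le(1-\epsilon)\|\Phi_t\Delta_t\|^2\le r^2+4\epsilon\|\Delta_t\|^2 .$$
Thus $(1-7\epsilon)\|\Delta_t\|^2\le r^2+D$, and multiplying by $\beta$ gives (3).

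So, with probability at least $1-1/n$, a round is certified or has squared error at most $1/n$. Since $\|\Delta_t\|^2\le4$ always, uncertified rounds contribute at most $5$ to the expected total error.

**Step 2: an update preserves positivity and changes the determinant in a controlled way.** Suppose $H\succ0$ just before an update. Write
$$q=a_t^\top H^{-1}a_t,\qquad p=\langle Q,S_t\rangle=\langle H^{-1},\bar S_t\rangle,\qquad w_t=\operatorname{tr}S_t,$$
so that $0\le p\le w_t\le4$. Let $H'=H+\epsilon a_ta_t^\top$. The positive semidefinite matrix $U=\epsilon H'^{-1/2}\bar S_tH'^{-1/2}$ has trace at most $\epsilon p<1$. Therefore $H'-\epsilon\bar S_t\succ0$ and $\det(I-U)\ge1-\epsilon p$. The update thus multiplies $\det H$ by at least $(1+\epsilon q)(1-\epsilon p)$.

Let $E_t=\alpha\|\Delta_t\|^2$ for a certified round, and $E_t=0$ otherwise. Block inversion gives
$$q=\|\xi\|^2+(x^t)^\top H_{xx}^{-1}x^t\ge\|\xi\|^2.$$
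Whether or not the round is certified, it follows that $q\ge q':=(E_t+p-w_t)_+$, and $q'\le4$. Now use $\log(1+\epsilon q')\ge\beta\epsilon q'$ and $\log(1-\epsilon p)\ge-\epsilon p/\beta$. The change in $\log\det H$ is at least
$$\epsilon\big[\beta(E_t+p-w_t)-p/\beta\big]\ge\epsilon\big[\beta E_t-w_t/\beta\big],$$
where the last step uses $p\le w_t$.

**Step 3: compare with the benchmark.** Stop the run at any point, after $J$ repairs. Sums below are over the updates made so far. Let
$$\Lambda=\frac\epsilon N\sum_ta_t^\top H_0^{-1}a_t .$$
Each repair at least doubles $\det H$. It adds at most $1$ to $\operatorname{tr}(H_0^{-1}H)$, because $H_0\succeq e_je_j^\top/(2\kappa)$. Hence $\operatorname{tr}(H_0^{-1}H)\le N+N\Lambda+J$. Step 2 and the AM–GM inequality give
$$
\epsilon\beta\sum_tE_t-\frac\epsilon\beta\sum_tw_t+J\log2\le N\log\Big(1+\Lambda+\frac JN\Big)\le N\log(10+\Lambda)+\frac J{10}. \tag{4}
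$$

Fix $\Phi\in\mathcal A$ and $W$. Put $G=(\Phi\mid-W)^\top(\Phi\mid-W)$ and $L_t=a_t^\top Ga_t=\|\Phi y^t-Wx^t\|^2$. Since $S_t\in\mathcal W(\mathcal C)$, we have $\langle G,\bar S_t\rangle\ge w_t$. Since $G_{jj}\le\kappa$ for $j\le K$, each repair adds at most $1/2$ to $\langle G,H\rangle$. The inequality $\langle G,H\rangle\ge0$ therefore gives
$$\epsilon\sum_tw_t\le\langle G,H_0\rangle+\epsilon\sum_tL_t+\frac J2. \tag{5}$$

Multiply (4) by $\beta$ and add (5). As $0.9(\log2-0.1)-\frac12>\frac1{30}$, we obtain
$$
\beta^2\sum_tE_t+\frac J{30\epsilon}\le\sum_tL_t+\frac{\langle G,H_0\rangle+N\log(10+\Lambda)}\epsilon. \tag{6}
$$
Taking $(\Phi,W)=(I,0)$ bounds $J$, so every repair loop terminates.

**Step 4: conclude.** For the initialization in Theorem 2,
$$\langle G,H_0\rangle\le\lambda(\|\Phi\|_F^2+\|W\|_F^2)+\frac K2,\qquad\Lambda\le\frac{n+\|X\|_F^2}{\lambda N}.$$
Also $\alpha\beta^2\ge1-19\epsilon$, and $(1+\epsilon)/(1-19\epsilon)\le1+40\epsilon$ for $\epsilon\le1/40$. Divide (6) by $\alpha\beta^2$, take expectations and add the uncertified rounds. $\blacksquare$

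### A.3 Proof of Theorem 3

Write $\epsilon^{-2}H_0=M_0+\sum_{i\le n}a_ia_i^\top$, where $M_0\succ0$ is deterministic. For $t>n$, the Sherman–Morrison formula gives
$$\frac{h_t}{1+h_t}=a_t^\top\Big(M_0+\sum_{i\le n}a_ia_i^\top+a_ta_t^\top\Big)^{-1}a_t .$$
The values of this quadratic form at the $n+1$ exchangeable vectors $a_1,\dots,a_n,a_t$ sum to at most $N$. Hence $\mathbb E\min\{h_t,1\}\le2N/(n+1)$.

It follows that at most $2N$ updates are omitted in expectation, and those rounds contribute expected error at most $8N$. For the remaining rounds, $\Lambda=(\epsilon N)^{-1}\sum_{t:h_t\le1}h_t$, so $\mathbb E\Lambda\le2/\epsilon$.

Let $L=\mathbb E\|\Phi y-Wx\|^2$, which we may assume finite. Then
$$\mathbb E\sum_tL_t\le nL,\qquad\mathbb E\langle G,H_0\rangle\le\lambda\operatorname{tr}G+K/2+\epsilon^2nL.$$
Take expectations in (6), apply Jensen's inequality to the logarithm, and add the omitted and uncertified rounds:
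$$
\mathbb E\sum_{t>n}\|\Delta_t\|^2\le\frac1{\alpha\beta^2}\left[(1+\epsilon)nL+\frac{\lambda\operatorname{tr}G+K/2+N\log(10+2/\epsilon)}{\epsilon}\right]+8N+5.
$$
The pair $(\Phi_t,W_t)$ is independent of $(x^t,y^t)$, so the left side equals $n\,\mathbb E\|\widehat f(x)-y\|^2$. The constants are bounded as in Step 4 of Appendix A.2. $\blacksquare$

### A.4 Proof of Theorem 4

By Lemma 3, there is $\Phi_0\in\mathcal A(\mathcal C_\epsilon,2)$ with $d$ rows. Let $p=\min\{1,K/(2n)\}$ and draw $\omega$ uniformly from $\{\pm1\}^K$. Define a distribution by taking $(x,y)=(0,0)$ with probability $1-p$, and otherwise $(x,y)=(\Phi_0e_j,\omega_je_j)$ for a uniform index $j$. The matrix $\Phi=\Phi_0\operatorname{diag}(\omega)$ lies in $\mathcal A(\mathcal C_\epsilon,2)$ and satisfies $\Phi y=x$.

With probability $p(1-p/K)^n\ge p/2$, the test sample has an index $j$ that is absent from the training set. On that event $\omega_j$ is independent of everything the learner sees, so its conditional risk is at least $1$. Some $\omega$ therefore gives risk at least $p/2$. $\blacksquare$

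### A.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** The matrix $P=\Phi^\top\Phi-(1-\delta)I$ has a nonnegative quadratic form on $\mathcal V_\ell$, and $P_{jj}\le2\delta$. Given $v\ne0$, let $w$ be the average of $\ell$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then
$$0\le\mathbb Ew^\top Pw\le(1-1/\ell)\,v^\top Pv+2\delta\|v\|_1^2/\ell .$$
For $v\in\mathcal C_\epsilon$, this gives $\|\Phi v\|^2\ge(1-\gamma)\|v\|^2$. The rescaled columns have squared norm at most $(1+\delta)/(1-\gamma)\le3$. Apply Theorem 2 or 3 to $(\Phi,W)/\sqrt{1-\gamma}$. $\blacksquare$

**Proposition 1.** The pair $(\Phi_0,I_d)$ has loss $d\sigma^2=\sqrt{d/K}$, so Theorem 3 gives the first claim. For the lower bounds, $\|y\|=1$ implies $\|\widehat y-y\|^2\ge1-2\|\widehat y\|$. It suffices to show that $\widehat y$ is small.

Since $\mathcal V_s$ is closed under scaling, the minimizer in (1) satisfies $\|\Phi\widehat y\|\le\|\Phi Z_*x\|$. For $\Phi=I$, inequality (2) gives $\mathbb E\|\widehat y\|^2\le d/K$.

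A Gaussian $\Phi$ with $\mathcal N(0,1/m)$ entries satisfies $\mathbb E\|\Phi Z_*x\|^2=\mathbb E\|Z_*x\|^2\le d/K$. By (7) below, it is $(s,1/2)$-RIP on an event $\mathcal E$ of probability at least $1-1/K$. Thus $\mathbb E[\|\widehat y\|^21_{\mathcal E}]\le2d/K$, and the risk is at least $1-1/K-2\sqrt{2d/K}$.

For whitening, invert the second moment matrix of $(y,x)$ in both block orders:
$$\|\Sigma^{-1/2}(v-Z_*x)\|^2+x^\top(\mathbb Exx^\top)^{-1}x=K\|v\|^2+\sigma^{-2}\|x-\Phi_0v\|^2 .$$
Comparing $v=\widehat y$ with $v=0$ gives $\|\widehat y\|^2\le\|x\|^2/(K\sigma^2)$. Since $\mathbb E\|x\|^2\le3$, we get $\mathbb E\|\widehat y\|^2\le3\sqrt{d/K}$. $\blacksquare$

### A.6 Technical Lemmas

The first two lemmas hold for an arbitrary matrix $\Phi$ and vector $u$.

**Lemma 1.** *The witness of the exact decoder satisfies $S\in\mathcal W(\mathcal V_{2s})$ and $\operatorname{tr}S\le1$. For every $y\in\mathcal Y$,*
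$$\|\psi(\Phi,u)-y\|^2\le\|\Phi y-u\|^2+\operatorname{tr}S-\operatorname{tr}(\Phi S\Phi^\top).$$

*Proof.* For independent $y',y''\sim\pi$, we have $S=\frac12\mathbb E(y'-y'')(y'-y'')^\top$ and $\operatorname{tr}S\le\mathbb E\|y'\|^2$. This gives the first two claims.

The function $\mathbb E_\pi[\|v-y'\|^2-\|\Phi y'-u\|^2]$ is continuous, convex in $v\in\mathbb B$ and affine in $\pi$. Both variables range over compact convex sets, with the weak topology on laws. By the minimax theorem, the decoder's optimal value equals
$$\max_\pi\big\{\operatorname{tr}\operatorname{Cov}(\pi)-\mathbb E_\pi\|\Phi y'-u\|^2\big\}.$$
At the maximizer, $\mathbb E_\pi\|\Phi y'-u\|^2\ge\operatorname{tr}(\Phi S\Phi^\top)$. $\blacksquare$

**Lemma 2.** *Let $y\in\mathcal Y$ and $r=\|\Phi y-u\|$. Let $\widehat y$ be the output of the convex decoder and $\Delta=\widehat y-y$. If $\|\Delta\|>\max\{r,n^{-1/2}\}$, then*
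$$\Delta\in\mathcal C_\epsilon\qquad\text{and}\qquad(1-\epsilon)\|\Phi\Delta\|^2\le r^2+4\epsilon\|\Delta\|^2 .$$

*Proof.* The hypothesis gives $\zeta\le\epsilon^{3/2}\|\Delta\|$. With $\Omega$ the support of $y$,
$$\|\widehat y\|_1-\|y\|_1\ge\|\Delta_{\Omega^c}\|_1-\|\Delta_\Omega\|_1\ge\max\big\{\|\Delta\|_1-2\sqrt s\|\Delta\|,\ -\sqrt s\|\Delta\|\big\}.$$
Comparing the objective at $\widehat y$ and at $y$ gives $\sqrt{\epsilon/s}\,(\|\widehat y\|_1-\|y\|_1)\le r+\zeta$. Hence
$$\|\Delta\|_1\le(1+2\sqrt\epsilon+\epsilon^{3/2})\sqrt{s/\epsilon}\,\|\Delta\|\le\sqrt{2s/\epsilon}\,\|\Delta\|.$$

Next compare with $v=(1-\epsilon)\widehat y+\epsilon y\in\mathbb B$, which satisfies $\|v\|_1\le\|\widehat y\|_1+\epsilon\sqrt s\|\Delta\|$. Put $\widehat r=\|\Phi\widehat y-u\|$ and $g=2\sqrt\epsilon\|\Delta\|$. Near-optimality gives $\|\Phi v-u\|\ge\widehat r-\epsilon g$. Since $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$,
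$$(1-\epsilon)\widehat r^2+\epsilon r^2-\epsilon(1-\epsilon)\|\Phi\Delta\|^2=\|\Phi v-u\|^2\ge\widehat r^2-2\epsilon g\widehat r .$$
Rearranging gives $(1-\epsilon)\|\Phi\Delta\|^2\le r^2+2g\widehat r-\widehat r^2\le r^2+g^2$. $\blacksquare$

**Lemma 3.** *Fix $\xi\in\mathbb R^K$ and an invertible $A\in\mathbb R^{K\times K}$ with $\|Ae_j\|^2\le2\kappa$ for all $j$. Let $\widetilde R=R/(1-\epsilon)$, with $R$ and $m$ as in Section 3.2. With probability at least $1-1/n$, we have $(1-4\epsilon)\|\widetilde R\xi\|^2\le\|\xi\|^2$ and:*

- *in the exact variant, $\|\widetilde RAv\|\ge\|Av\|$ for all $v\in\mathcal V_{2s}$;*
- *in the convex variant, $\|\widetilde RAv\|^2\ge\min\{\|Av\|^2,\|v\|^2\}-2\epsilon\|v\|^2$ for all $v\in\mathcal C_\epsilon$.*

*Moreover, $\mathcal A(\mathcal C_\epsilon,2)$ contains a matrix with $d$ rows whenever $d\ge Cs\epsilon^{-1}\log K$.*

*Proof.* For $T\subseteq\mathbb B$, let $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$ with $g$ standard Gaussian. By [24, Theorem 1.4], with probability at least $1-e^{-\theta^2}$,
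$$\sup_{z\in T}\big|\|Rz\|-\|z\|\big|\le C\,\frac{w(T)+\theta}{\sqrt m}. \tag{7}$$

In the exact variant, take $T=\{Av/\|Av\|:0\ne v\in\mathcal V_{2s}\}$. This is a union of the unit spheres of $\binom K{2s}$ subspaces of dimension $2s$, so $w(T)^2\le Cs\log(eK/s)$.

In the convex variant, take $T=\{Av/\max(\|v\|,\|Av\|):0\ne v\in\mathcal C_\epsilon\}$. This set lies in $\sqrt{2s/\epsilon}\,\operatorname{conv}\{\pm Ae_j\}$, so $w(T)^2\le8\kappa s\epsilon^{-1}\log(2K)$.

If $\xi\ne0$, add the points $\pm\xi/\|\xi\|$ to $T$, which raises the width by at most $1$. With $\theta=\sqrt{\log n}$, our choice of $m$ makes the right side of (7) at most $\epsilon$. This proves the claim for the exact variant. It also proves the claim for $\xi$, since $\big(\frac{1-\epsilon}{1+\epsilon}\big)^2\ge1-4\epsilon$. In the convex variant,
$$\|\widetilde RAv\|\ge\|Av\|-\epsilon\max\{\|v\|,\|Av\|\}\ge\min\{\|Av\|,\|v\|\}-\epsilon\|v\|,$$
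and the claim follows from $(a-b)_+^2\ge a^2-2ab$.

For the last statement, apply (7) with $d$ rows to the unit vectors of $\mathcal C_\epsilon$, which include every $e_j$. With positive probability the deviation is at most $1/6$. In that case $\frac65R\in\mathcal A(\mathcal C_\epsilon,2)$, because $(7/5)^2<2$. $\blacksquare$
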